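# Sparse Regression with Slowly Mixing Reversible Inputs: How Much Averaging Is Needed?

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study $l_1$-minimization on block averages of Markov samples. The $n$ input coordinates are independent stationary copies of a bounded, standardized function of a finite reversible chain with nonnegative spectrum and relaxation time at most $T$. For $k,l\le n$, we show that $k$ averages of $l$ samples recover all $s$-sparse vectors with high probability once $k\gtrsim(s+\sqrt s\,\Phi)\log n$. Here $\Phi$ equals $T/l$, $\sqrt T$ or $T/\sqrt l$ according as $l\le\sqrt T$, $\sqrt T\le l\le T$ or $l\ge T$. Without averaging, $T$ is therefore multiplied only by $\sqrt s$, although the restricted isometry property can require order $sT$ samples. For $s\ge\log^3n$ and $s,T,l\le n^{1/100}$, the bound is optimal over this class of chains up to a factor of order $\log(e+\Phi/\sqrt s)$.**

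***Index Terms*— Input shaping, Sparse Regression, Compressive Sensing, Reversible Markov chains, Null space property.**

## I. INTRODUCTION

We consider the estimation of an $s$-sparse vector $v\in\mathbb R^n$ from samples $Y_t=\langle X_t,v\rangle+$ noise, where the input $X_t$ is Markovian. Borkar, Dwaracherla and Sahasrabudhe [1] proposed to average the samples over windows of length $l$ and to apply $l_1$-minimization to the resulting $k$ rows. They justify this through the restricted isometry property (RIP), with constants depending on the chain, and infer from simulations that Markov samples need averaging. We ask how long the window must be, in terms of the relaxation time $T$, for the usual $O(s\log n)$ rows to suffice.

The natural guess is $l\approx T$, that is, $sT\log n$ samples in all. Existing guarantees have this multiplicative form. When a reversible chain selects rows of a bounded orthogonal system, order $Ts^2\log n$ samples suffice [4]. For linearly filtered subgaussian columns, RIP holds once the stable rank of the filter is of order $s\log(n/s)$ [9], which for a first-order autoregression means $sT\log(n/s)$ samples. The restricted eigenvalue bounds of [3], [15] multiply the sparsity by a measure of dependence, as does the recent analysis of sparse mirror descent in [6]. Mixing-free rates for least squares are known under a small-ball condition or after a burn-in [14], [16], but they do not determine when $l_1$-minimization starts to succeed.

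For independent coordinates driven by a reversible chain with nonnegative spectrum, we show that the guess is wrong in both directions. The worst-case window length is of order $\lceil T/\sqrt s\rceil$ when $s\gtrsim T$, and of order $T^2/s$ when $s\ll T$. Necessity is proved in the parameter range given in the abstract. In particular, no averaging is needed when $T\le\sqrt s$. To our knowledge, the $\sqrt s\,T$ law behind this is new both as an upper and as a lower bound.

Since RIP can fail at these sample sizes, we prove the null space property directly, as is done for independent rows in [5], [10]. The key step is to take differences of successive rows. This is used only in the analysis.

## II. BASIC SET-UP

*Definition 2.1:* For an integer $T\ge1$ and a real $R\ge1$, let $\mathcal M(T,R)$ be the class of pairs $(P,f)$ such that:

- $P$ is an irreducible transition matrix on a finite set, reversible with respect to $\pi$, whose eigenvalues other than $1$ lie in $[0,1-1/T]$;
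- $f$ is a real function with $\pi f=0$, $\pi f^2=1$ and $|f|\le R$.

Nonnegativity of the spectrum holds for lazy reversible chains and for reversible continuous-time chains sampled at regular times.

Let $V^1,\dots,V^n$ be independent stationary copies of the chain, and let $X_t=(f(V^1_t),\dots,f(V^n_t))$. With $I_i=\{(i-1)l+1,\dots,il\}$, the averaged matrix $\bar X\in\mathbb R^{k\times n}$ has entries

$$\bar X_{ij}=\frac1l\sum_{t\in I_i}f(V_t^j).$$

*Remark:* In [1], scalar trajectories fill the matrix row by row. Here each coordinate follows its own trajectory in time. Some assumption across coordinates is needed: if the whole input is redrawn with probability $1/T$ at each step, then $N$ samples contain only about $N/T$ distinct rows.

We write $[n]=\{1,\dots,n\}$ and $\lambda=\log n$. The norm $\|\cdot\|$ is Euclidean for vectors and that of $L^2(\pi)$ for functions of the state. The $l_1$ distance from $v$ to the $s$-sparse vectors is $e_s(v)$. Positive constants $c,C$ depend only on $R$ and may change from line to line.

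## III. COMPRESSIVE SENSING APPROACH

The procedure under study is that of [1], with consecutive windows.

**Algorithm 1** Sparse regression from block averages

- Average the $kl$ samples $(X_t,Y_t)$ over $I_1,\dots,I_k$ to obtain $\bar X$ and $\bar Y$.
- Output a solution $v^*$ of

$$\underset{z\in\mathbb R^n}{\text{minimize}}\ \|z\|_1\quad\text{subject to}\quad\|\bar Y-\bar Xz\|\le\eta.\tag{1}$$

### A. Main result

Define

$$\Phi=\Phi(T,l)=\begin{cases}T/l,& l\le\sqrt T,\\ \sqrt T,&\sqrt T\le l\le T,\\ T/\sqrt l,& l\ge T.\end{cases}$$

Note that $T/l\le\Phi\le T$.

*Theorem 3.1:* There is $K=K(R)$ with the following property. Let $(P,f)\in\mathcal M(T,R)$, $n\ge2$ and $s,k,l\in[n]$, and suppose that

$$k\ge4K(s+\sqrt s\,\Phi)\log n.\tag{2}$$

Then, with probability at least $1-1/n$, for all $v,\bar Y,\eta$ with $\|\bar Y-\bar Xv\|\le\eta$, every solution of (1) satisfies

$$\|v^*-v\|_1\le6e_s(v)+17\sqrt{\frac{\max(l,T/l)}{\log n}}\;\eta .$$

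In particular, every $s$-sparse vector is recovered exactly when $\eta=0$.

*Theorem 3.2:* There are absolute constants $c_0,n_0>0$ with the following property. Let $n\ge n_0$, $s\ge\log^3n$ and $s,T,l\le n^{1/100}$. Then there is $(P,f)\in\mathcal M(T,1)$ such that, whenever

$$k\le c_0\,\frac{(s+\sqrt s\,\Phi)\log n}{\log(e+\Phi/\sqrt s)},\tag{3}$$

with probability at least $2/3$ some $s$-sparse $v$ is not a solution of (1) for $\bar Y=\bar Xv$ and $\eta=0$.

Combining these gives the answer to our question.

*Corollary 3.3:* Fix $R$, and let $n\to\infty$ with $s,T,l$ in the range of Theorem 3.2. Then $O(s\log n)$ rows recover all $s$-sparse vectors with probability tending to one, uniformly over $\mathcal M(T,R)$, if and only if $\Phi=O(\sqrt s)$. This means $l=\Omega(T/\sqrt s)$ when $T=O(s)$, and $l=\Omega(T^2/s)$ when $s=o(T)$.

The rest of this section proves Theorem 3.1. Theorem 3.2 is proved in Section IV.

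### B. Differenced samples

Let $\mathcal E(\phi)=\langle\phi,(I-P)\phi\rangle$ and, for $\pi F=0$, let $\mathcal E^-(F)=\langle F,(I-P)^{-1}F\rangle$. Then

$$\operatorname{Var}\phi\le T\mathcal E(\phi),\qquad|\langle F,\phi\rangle|^2\le\mathcal E^-(F)\,\mathcal E(\phi).$$

Expand $f=\sum_rf_r\varphi_r$ in orthonormal eigenfunctions of $I-P$ with eigenvalues $\gamma_r\in[1/T,1]$, and put

$$\sigma_q^2=\sum_rf_r^2\min\Big(q\gamma_r,\frac1{q\gamma_r}\Big),\qquad\text{so that}\quad\min\Big(\frac qT,\frac1q\Big)\le\sigma_q^2\le1.\tag{4}$$

Set

$$h=\min(l,T),\quad L=\lceil T/l\rceil,\quad b=\lfloor k/(2L)\rfloor,\quad\sigma^2=(l/h)\sigma_h^2,\quad\tau=\sqrt L/\Phi.$$

Since $s+\sqrt s\,\Phi\ge L$, condition (2) with $K\ge1$ gives $b\ge k/(4L)$, and hence

$$b\ge K\lambda,\qquad bL\ge Ks\lambda,\qquad b\tau\sqrt L\ge K\sqrt s\,\lambda.\tag{5}$$

For one trajectory $V$, define $D\in\mathbb R^{bL}$ by

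$$D_i=\frac1h\Big(\sum_{t\in I_{2i-1}}f(V_t)-\sum_{t\in I_{2i}}f(V_t)\Big).$$

Let $\mathbf D$ be the matrix whose columns $D^1,\dots,D^n$ come from $V^1,\dots,V^n$. Split $[bL]$ into $b$ consecutive *blocks* $B$ of length $L$.

We first obtain anti-concentration from characteristic functions. This is a classical route; see [13] for related results on Markov chains. Let $G_\omega=P^{1/2}e^{\mathrm i\omega f}P^{1/2}$, a contraction on complex $L^2(\pi)$.

*Lemma 3.4:* Let $q$ be a positive integer.

1) If $q\le T$ and $|\omega|\le c/\sqrt{qT}$, then $\|G_\omega^q\|\le\exp(-c\omega^2q^2\sigma_q^2)$.
2) If $q\le\sqrt T$ and $|\omega|\le c/q$, then $\|G_\omega^q\|\le\exp(-c\omega^2q^3/T)$.

*Proof:* Fix a unit vector $\psi$ and let $\Delta=1-\|G_\omega^q\psi\|^2$. It suffices to show that $\Delta\ge c\omega^2q^2\sigma_q^2$ in the first case and $\Delta\ge c\omega^2q^3/T$ in the second. For small $c$, both targets are below $q/(8T)$, and $q|\omega|\le1/5$. We may thus assume $\Delta\le q/(8T)$.

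Put $\phi_1=P^{1/2}\psi$, $\chi_t=e^{\mathrm i\omega f}\phi_t$ and $\phi_{t+1}=P\chi_t$. Applying $P^{1/2}$ to a function $\phi$ lowers its squared norm by $\mathcal E(\phi)$ and does not increase $\mathcal E$. Therefore

$$\sum_{t=1}^{q+1}\mathcal E(\phi_t)\le\mathcal E(\psi)+\sum_{t=1}^q\mathcal E(\chi_t)\le\Delta.$$

Choose $t_1\le1+q/3$ and $t_2\ge1+2q/3$ in $[q+1]$ with $\mathcal E(\phi_{t_1}),\mathcal E(\phi_{t_2})\le3\Delta/q$. With sums over $t_1\le t<t_2$, we have

$$\sum(e^{\mathrm i\omega f}-1)\phi_t=\phi_{t_2}-\phi_{t_1}+\sum(I-P)\chi_t.\tag{6}$$

Now $|\pi\phi_{t_1}|^2\ge1-\Delta-3T\Delta/q\ge1/2$ and $|\pi\phi_{t+1}-\pi\phi_t|\le|\omega|$. Hence $|\sum\pi\phi_t|\ge q/6$. Also $\sum\|\phi_t-\pi\phi_t\|\le\sqrt{qT\Delta}$.

Pair (6) with a real $F$ of mean zero, and split each $\phi_t$ on the left into its mean and the remainder. Using $|e^{\mathrm ix}-1-\mathrm ix|\le x^2/2$, we obtain

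$$\frac{q|\omega|}6\Big(\langle F,f\rangle-\frac{R|\omega|}2\|F\|\Big)\le\sqrt\Delta\Big(4\sqrt{\mathcal E^-(F)/q}+\sqrt{q\mathcal E(F)}+R|\omega|\sqrt{qT}\,\|F\|\Big).$$

For 1), take $F=\sum_rf_r\min(q\gamma_r,1/(q\gamma_r))\varphi_r$. Then $\langle F,f\rangle=\sigma_q^2$, and each of $\|F\|^2$, $\mathcal E^-(F)/q$ and $q\mathcal E(F)$ is at most $\sigma_q^2$. Since $|\omega|\le c\sigma_q$ by (4), we get $\sqrt\Delta\ge cq|\omega|\sigma_q$.

For 2), take $F=f$. The bracket on the right is at most $C\sqrt{T/q}$, so $\Delta\ge c\omega^2q^3/T$. ∎

*Corollary 3.5:* For $(\beta,\kappa)$ equal to either $(\sigma,1)$ or $(\tau,1/\tau)$, and for all $u\in\mathbb R^{bL}$,

$$|Ee^{\mathrm i\langle u,D\rangle}|\le\exp\Big(-c\beta^2\sum_iu_i^2\,\mathbf 1\{|u_i|\le c\kappa/\sqrt L\}\Big).$$

*Proof:* The expectation equals $\pi\big(\prod_iG_{u_i/h}^lG_{-u_i/h}^l1\big)$. Its modulus is thus at most $\prod_i\|G^q_{u_i/h}\|^{\lfloor l/q\rfloor}$ for any $q\le l$. Note that $T/h\le L\le2T/h$.

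For the first pair, apply Lemma 3.4(1) with $q=h$. For the second, take $q=\min(l,\lfloor\sqrt T\rfloor)$. Since $\Phi^2=T^2h/(l\min(l^2,T))$, we have

$$\frac{lq^2}{h^2T}\le\tau^2\le\frac{8lq^2}{h^2T}.$$

In particular $1/(\tau\sqrt L)\le h/q$, and Lemma 3.4(2) gives the claim. ∎

### C. Concentration

The next lemma asks only for an $l_2$ bound on $u$ over each block, rather than an $l_1$ bound. Its first case is Lezaud's perturbation argument [11]. The second uses cancellation under time reversal, an idea familiar from [12].

*Lemma 3.6:* If $\|u_B\|\le c$ for every block $B$, then $Ee^{\langle u,D\rangle}\le\exp(C\sigma^2\|u\|^2)$.

*Proof:* 1) Let $l\ge T$, so that $L=1$ and $\sigma^2=l\,\mathcal E^-(f)/T^2$. Take $|\omega|\le c/T$, a real unit vector $\psi$, and $\phi=P^{1/2}\psi$. Then

$$\pi(e^{\omega f}\phi^2)\le1-\mathcal E(\psi)+2|\omega|\sqrt{\mathcal E^-(f)\mathcal E(\psi)}+|\omega|RT\mathcal E(\psi)+\omega^2R^2\le1+C\omega^2\mathcal E^-(f),$$

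since $\mathcal E^-(f)\ge1$. This bounds the norm of the positive semidefinite operator $P^{1/2}e^{\omega f}P^{1/2}$. Multiplying $2l$ such bounds for each $i$, with $\omega=\pm u_i/T$, proves the claim.

2) Let $l<T$, so that $|D_1|\le2R$ and $\sigma=\sigma_l\le1$. If $f$ is replaced by $\varphi_r$, then $ED_1^2\le2l\gamma_r$, since $D_1$ is an average of differences at lag $l$. Also $ED_1^2\le8/(l\gamma_r)$, since each window average has variance at most $2/(l\gamma_r)$. Distinct eigenfunctions are uncorrelated at all lags, so for $f$ itself $ED_1^2\le8\sigma^2$.

Define $Q_a\psi(x)=E[e^{aD_1}\psi(V_{2l})\mid V_1=x]$. Then $Q_0=P^{2l-1}$, and

$$\mathcal Q(\psi):=\langle\psi,(I-Q_0)\psi\rangle\ge\operatorname{Var}\psi/(2L).$$

Inside expectations, write $\phi,\phi'$ for $\phi(V_1),\phi(V_{2l})$. Reversing time swaps these and changes the sign of $D_1$. Hence, for real $\phi,\psi$,

$$\mathcal W(\phi):=E[D_1^2\phi^2]=E[D_1^2\phi'^2]\le C(\sigma^2\|\phi\|^2+\operatorname{Var}\phi),$$

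$$2E[D_1\phi\psi']=E[D_1\phi(\psi'-\psi)]-E[D_1\psi(\phi'-\phi)].$$

For $|a|\le c$ we have $|e^{aD_1}-1-aD_1|\le a^2D_1^2$. As $E(\psi'-\psi)^2=2\mathcal Q(\psi)$, the Cauchy–Schwarz inequality yields

$$2\langle\phi,Q_a\psi\rangle\le2\langle\phi,Q_0\psi\rangle+\tfrac12\big(\mathcal Q(\phi)+\mathcal Q(\psi)\big)+2a^2\big(\mathcal W(\phi)+\mathcal W(\psi)\big).\tag{7}$$

Since $Q_0$ is positive semidefinite,

$$2\langle\phi,Q_0\psi\rangle\le\|\phi\|^2+\|\psi\|^2-\mathcal Q(\phi)-\mathcal Q(\psi),$$

where $\|\psi\|^2$ may be replaced by $\operatorname{Var}\psi$ if $\pi\phi=0$.

Let $x,y$ be the squared norm and the variance of $\psi$, and let $x^+,y^+$ be those of $Q_a\psi$. Apply (7) first to $\phi=Q_a\psi-\pi Q_a\psi$ and then to $\phi=Q_a\psi$. Rearranging gives

$$y^+\le\Big(1-\frac1{4L}+Ca^2\Big)y+C\sigma^2a^2x,\qquad x^+\le x+Ca^2(\sigma^2x+y).\tag{8}$$

The same bounds hold for $Q_aP$, because $P$ increases neither $x$ nor $y$.

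Let $a_1,a_2,\dots$ be the entries of $u$ in reverse order. Put $\psi_0=1$ and $\psi_i=Q_{a_i}P\psi_{i-1}$, so that $Ee^{\langle u,D\rangle}=\pi\psi_{bL}$. Let $x_i^*=\max_{j\le i}\|\psi_j\|^2$. The first bound in (8) gives

$$\operatorname{Var}\psi_i\le C\sigma^2x_i^*\sum_{j\le i}a_j^2\exp\Big(-\frac{i-j}{4L}+C\sum_{j<r\le i}a_r^2\Big)\le C\sigma^2x_i^*,$$

because the squares $a_r^2$ sum to at most $c^2$ on each block, with $c$ small. The second bound then gives $x^*_{i+1}\le(1+C\sigma^2a_{i+1}^2)x_i^*$, and the lemma follows. ∎

### D. Reconstruction

Define the set of test vectors

$$\mathcal U=\{u\in\mathbb R^{bL}:\ \|u_B\|\le1\text{ for all }B,\ \ \sigma^2\|u\|^2\le\lambda\}.$$

*Proposition 3.7:* Assume (5) with $K$ large. Let $m\in[s]$, and let $w\in\mathbb R^n$ have at least $m/2$ entries of modulus in $[1,2]$. With probability at least $1-n^{-10m}$,

$$\max_{u\in\mathcal U}\langle u,\mathbf Dw\rangle\ge c\sqrt K\,s^{1/3}m^{2/3}\lambda,$$

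where $c$ does not depend on $K$.

*Proof:* Let $z=\mathbf Dw$ and fix either pair $(\beta,\kappa)$ from Corollary 3.5. Set

$$\theta=\min\Big(\kappa,\frac{\sqrt{L/m}}\beta\Big),\qquad\mu=m\beta^2\theta^2\le L,\qquad Z_B=\frac{\theta^2\|z_B\|^2}{2L}.$$

For a set $J$ of blocks, let $g$ be independent of $\mathbf D$, with i.i.d. $N(0,\theta^2/L)$ entries on these blocks and zeros elsewhere. Independence of the columns and Corollary 3.5 give

$$Ee^{-\sum_{B\in J}Z_B}=Ee^{\mathrm i\langle g,z\rangle}\le E\exp\Big(-cm\beta^2\sum_ig_i^2\mathbf 1\{2|g_i|\le c\kappa/\sqrt L\}\Big).$$

Since $\theta\le\kappa$, each of the $L|J|$ coordinates independently contributes at least $c\mu/L$ to the negative exponent with probability at least $c$. As $\mu/L\le1$, the right side is at most $e^{-c\mu|J|}$.

Let $M=\max(1,\mu)$, $\zeta_B=\min(Z_B,M)$ and $\Sigma=\sum_B\zeta_B$. Use $e^{-\zeta_B}\le e^{-M}+(1-e^{-M})e^{-Z_B}$ and expand the product over blocks:

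$$Ee^{-\Sigma}\le\big(e^{-M}+(1-e^{-M})e^{-c\mu}\big)^b\le e^{-c'\mu b}.$$

For the last step, the bracket equals $1-(1-e^{-M})(1-e^{-c\mu})$, which handles bounded $\mu$. It is also at most $2e^{-c\mu}$, which handles large $\mu$. By Markov's inequality, $\Sigma\ge c\mu b$ with probability at least $1-e^{-c\mu b}$.

On this event, let $a=\min(M^{-1/2},\sqrt{\lambda/\Sigma}/\sigma)$ and $u_B=a\sqrt{\zeta_B}\,z_B/\|z_B\|$, with $u_B=0$ if $z_B=0$. Then $u\in\mathcal U$. With $\Lambda=b\sigma^2/\lambda$,

$$\langle u,z\rangle\ge\frac{a\sqrt L\,\Sigma}\theta\ge c\beta b\sqrt{mL}\,\min(1,\sqrt\mu,\Lambda^{-1/2}).\tag{9}$$

We now choose the pair according to the deterministic number $\Lambda$, and use (5).

1) If $\Lambda\le K(s/m)^{1/3}$, take $(\tau,1/\tau)$. Then $\mu=\min(m,L)\ge1$ and $\mu b\ge Km\lambda$. The right side of (9) is at least
$$cK\sqrt{sm}\,\lambda\cdot K^{-1/2}(m/s)^{1/6}.$$

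2) Otherwise take $(\sigma,1)$. Then $\mu b=\min(m\Lambda\lambda,bL)\ge Km\lambda$. The minimum in (9) equals $\min(\sigma\sqrt m,\Lambda^{-1/2})$, so the right side is at least
$$c\min\big(\Lambda m\lambda,\sqrt{bLm\lambda}\big)\ge c\lambda\min\big(Ks^{1/3}m^{2/3},\sqrt{Ksm}\big).$$

Both cases give the asserted value, with failure probability at most $n^{-cKm}$. ∎

*Proof of Theorem 3.1:* For $m\in[s]$, let $\mathcal N_m$ consist of those $w\in n^{-2}\mathbb Z^n$ that have exactly $m$ nonzero entries, all of modulus in $[1,n]$, and at least $m/2$ of them of modulus in $[1,2]$. Then $|\mathcal N_m|\le n^{5m}$. For each such $w$, choose a maximizer $u(w)$ in Proposition 3.7 as a function of $\mathbf Dw$.

The columns outside the support of $w$ are independent of $u(w)$; compare the decoupling in [2]. Condition on $u(w)$ and apply Lemma 3.6 to $\pm cu(w)$. A Chernoff bound and a union bound over at most $(2n+1)^m$ signed sets show that, with probability at least $1-n^{-10m}$,

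$$\sum_{j\in J}|\langle u(w),D^j\rangle|\le Cm\lambda\quad\text{whenever }|J|\le m\text{ and }J\cap\operatorname{supp}w=\emptyset.\tag{10}$$

Thus (10) and Proposition 3.7 hold for all $m$ and all $w\in\mathcal N_m$, except with probability at most $\sum_{m\ge1}2n^{-5m}\le1/n$. We work on this event.

Suppose that $x\ne0$ and $\|x_S\|_1\ge\|x\|_1/3$ for some $|S|=s$. Let $x_{(1)}\ge x_{(2)}\ge\cdots$ be the moduli of its entries. Choose $m\in[s]$ maximizing $m^{2/3}x_{(m)}$, and rescale so that $x_{(m)}=1$. Then

$$x_{(i)}\le(m/i)^{2/3}\quad(i\le s),\qquad\|x\|_1\le9s^{1/3}m^{2/3}.$$

Write $x=x'+x''$, where $x'$ carries the $m$ largest entries. Rounding $x'$ towards zero on the grid gives some $w\in\mathcal N_m$. Let $u=u(w)$.

Since $\|u\|_1\le n$ and the entries of $\mathbf D$ have modulus at most $2Rn$, we have $|\langle u,\mathbf D(x'-w)\rangle|\le2Rm$. By (10), the $m$ largest values of $|\langle u,D^j\rangle|$ outside $\operatorname{supp}w$ sum to at most $Cm\lambda$, and each remaining value is at most $C\lambda$. As $\|x''\|_\infty\le1$,

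$$|\langle u,\mathbf Dx''\rangle|\le C\lambda(m+\|x\|_1).$$

For large $K$, it follows that

$$\langle u,\mathbf Dx\rangle\ge(c\sqrt K-C)s^{1/3}m^{2/3}\lambda\ge\lambda\|x\|_1.$$

On the other hand, $\|u\|\le\sqrt\lambda/\sigma$ and $\|\mathbf Dx\|\le\sqrt2\,(l/h)\|\bar Xx\|$. By (4), $l/(h\sigma)\le\sqrt{\max(l,T/l)}$. With $\Gamma=\sqrt{2\max(l,T/l)/\lambda}$, we have therefore proved the robust null space property

$$\|x_S\|_1\le\tfrac13\|x\|_1+\Gamma\|\bar Xx\|\qquad\text{for all }x\text{ and all }|S|=s.$$

Apply this to $x=v^*-v$, with $S$ indexing the $s$ largest entries of $v$. Minimality of $v^*$ gives $\|x\|_1\le2\|x_S\|_1+2e_s(v)$, and feasibility gives $\|\bar Xx\|\le2\eta$. Hence $\|x\|_1\le6e_s(v)+12\Gamma\eta$. ∎

## IV. EXAMPLES

We now prove Theorem 3.2. Constants in this section are absolute, and $o(\cdot)$ is uniform over the range of the theorem. Put $\rho=\Phi/\sqrt s$.

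If every $2r$-sparse vector is an $l_1$-minimizer for a given $k\times n$ matrix, then $k\ge r\log(n/(4r))/\log9$ [7, Theorem 10.11]. Taking $r=\lfloor s/2\rfloor$ settles the case $\rho\le e$. Assume from now on that $\rho>e$. Then $T>2$, and for small $c_0$, condition (3) gives

$$\frac k{\rho\lambda}\le\frac{2c_0s}{\log\rho},\qquad k\le n^{0.02},\qquad N:=kl\le n^{0.03}.\tag{11}$$

### A. A Markov model with rare changes of speed

For $\theta\in[T]$, let $\xi^\theta$ be the stationary chain on $\{\pm1\}$ given by

$$\xi^\theta_t=(1-r_t)\xi^\theta_{t-1}+r_t\epsilon_t,$$

where the $r_t$ are Bernoulli$(1/\theta)$ and the $\epsilon_t$ are uniform signs, all independent. Put $\theta_0=T$ if $l\le\sqrt T$, and $\theta_0=1$ otherwise. Let $\alpha_t\in[T]$ be a stationary chain that is redrawn with probability $1/T$ at each step, from the law giving mass $n^{-1/10}$ to each $\theta\ne\theta_0$.

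Run these chains independently, and set

$$V_t=(\alpha_t,\xi^1_t,\dots,\xi^T_t),\qquad f(V_t)=\xi_t^{\alpha_t}.$$

Each factor is reversible with nontrivial eigenvalues in $[0,1-1/T]$, so $(P,f)\in\mathcal M(T,1)$.

We show that the other columns can represent the sum of the first $s$ columns with $l_1$ weight below $s$. The use of rare columns to defeat $l_1$-minimization goes back to the heavy-tailed examples of [10]. The next lemma is an elementary relative of the polytope inclusions in [8].

Let $U$ denote one column of $\bar X$, and define

$$\|z\|_*=\inf\big\{E|Z|+n^{-1/4}(EZ^2)^{1/2}:\ E[ZU]=z\big\},$$

where $Z$ ranges over real functions of the randomness that generates $U$. This functional is subadditive.

*Lemma 4.1:* Fix $z$ with $\|z\|_*<s/10$. With probability at least $4/5-o(1)$, there is $x$ supported outside $[s]$ with $\bar Xx=z$ and $\|x\|_1<s$.

*Proof:* Choose $Z$ witnessing the hypothesis, and let $Z_j$ be its copy for column $j>s$. Put $n'=n-s$ and $x_j=Z_j/n'$. By Markov's inequality, $\|x\|_1\le s/2$ with probability at least $4/5$. Also

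$$E\|\bar Xx-z\|^2\le kEZ^2/n'\le s^2n^{-0.48},$$

so the residual has norm at most $sn^{-0.2}$ with probability $1-o(1)$.

The spectral density of $\xi^{\theta_0}$, normalized to have mean one, is at least $1/(2T)$. Moreover $\alpha\equiv\theta_0$ on $[N]$ with probability at least $1/2$. Hence $E[UU^{\mathsf T}]\succeq I/(4Tl)$. The empirical version over the $n'$ columns has mean squared Frobenius error at most $k^2/n'$, so it dominates $I/(8Tl)$ with probability $1-o(1)$. The least-norm correction $x'$ that removes the residual then satisfies

$$\|x'\|_1\le\sqrt{n'}\,\|x'\|\le\sqrt{8Tl}\,sn^{-0.2}=o(s).\qquad∎$$

For a sequence $y_0,\dots,y_N$, let $\bar y\in\mathbb R^k$ be its averages over $I_1,\dots,I_k$. Let $p=\lceil N/\lfloor T\lambda/20\rfloor\rceil$, so that

$$N/(T\lambda)\le p\le1+40N/(T\lambda).$$

*Lemma 4.2:* Given $y$ and $\theta\in[T]$, put $d_0=y_0$ and $d_t=y_{t-1}+\theta(y_t-y_{t-1})$. Let $p_\theta=1$ if $\theta=\theta_0$, and $p_\theta=p$ otherwise. Then

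$$\|\bar y\|_*\le2p_\theta\|d\|_\infty+4\sqrt{\frac{p_\theta}{\theta\lambda}}\,\|d\|.$$

*Proof:* Split $[N]$ into $p_\theta$ intervals, of length at most $T\lambda/20$ if $\theta\ne\theta_0$. Fix one such interval $W$, with first point $t_0$. Let $H$ be the event that $\alpha=\theta$ on $W$ and $\alpha=\theta_0$ on $[N]\setminus W$. If $\theta\ne\theta_0$, multiplying transition probabilities gives

$$\Pr(H)\ge(1-n^{-0.09})^N\cdot\frac{n^{-0.1}}T\cdot4^{-\lambda/20}\cdot\frac1{2T}\ge n^{-1/5}.$$

The final bound also holds if $\theta=\theta_0$.

Each $y_t$ is a convex combination of $y_{t-1}$ and $d_t$, so $\|y\|_\infty\le\|d\|_\infty$. We may assume $d\ne0$. Put $A=\|d\|_\infty+2\|d_W\|/\sqrt{\theta\lambda}$ and, using the variables that drive $\xi^\theta$,

$$\Pi=\Big(1+\frac{y_{t_0}\xi^\theta_{t_0}}A\Big)\prod_{t\in W,\ t>t_0}\Big(1+\frac{r_t\epsilon_td_t}A\Big),\qquad Z=\frac{A\,\Pi\,\mathbf 1_H}{\Pr(H)}.$$

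The function $\Pi$ is a probability density. Under it, $\xi^\theta_{t_0}$ and the later pairs $(r_t,\epsilon_t)$ in $W$ remain independent, $r_t$ keeps its law, and $r_t\epsilon_t$ has mean $d_t/(A\theta)$. Thus $\mu_t=AE[\Pi\xi_t^\theta]$ satisfies

$$\mu_{t_0}=y_{t_0},\qquad\mu_t=(1-1/\theta)\mu_{t-1}+d_t/\theta,$$

so $\mu_t=y_t$ on $W$. On $H$, the observation at a time in $[N]\setminus W$ is $\xi_t^{\theta_0}$, which is centred and independent of $Z$. Hence $E[ZU]=\overline{y\mathbf 1_W}$.

Finally, $E|Z|=A$ and

$$EZ^2\le2A^2n^{1/5}\exp\big(\|d_W\|^2/(\theta A^2)\big)\le A^2\sqrt n.$$

So $\|\overline{y\mathbf 1_W}\|_*\le2A$. Sum over $W$ and apply the Cauchy–Schwarz inequality. ∎

Let $S_t$ be the sum of the processes $\xi_t^{\theta_0}$ of the first $s$ columns, and let $z=\bar S$. The next two subsections show that

$$E\|z\|_*\le C\sqrt{c_0}\,s+o(s).\tag{12}$$

We use the following interpolation. For $a\in\mathbb R^k$, its *tent sequence* $y$ has $y_0=0$. At the $j$th point of $I_i$ it is proportional to $\min(j,l+1-j)$, scaled so that $\bar y_i=a_i$. Its values are at most $C\|a\|_\infty$ in modulus, and its increments are at most $C\|a\|_\infty/l$.

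### B. Long windows

Let $l>\sqrt T$, so that $\theta_0=1$ and $\Phi^2=Th/l$. Each $lz_i$ is a sum of $sl$ independent signs. Write $z=z'+z''$, where $z'$ keeps the entries of modulus at most $2\sqrt{s\log\rho/l}$. Hoeffding's inequality gives

$$E\|z''\|_\infty\le C\sqrt{s\lambda/l},\qquad E\|z''\|^2\le Cks/(l\rho).$$

Apply Lemma 4.2 with $\theta=1$ to the sequence equal to $z_i''$ on $I_i$, with $y_0=0$. By (11),

$$E\|z''\|_*\le C\sqrt{s\lambda}+C\sqrt{ks/(\rho\lambda)}\le o(s)+C\sqrt{c_0}\,s.$$

For the tent sequence of $z'$, use $\theta=h$, so that $\|d\|_\infty\le C\|z'\|_\infty$. Since $\sqrt{T/(hl)}=T/(l\Phi)\le1$,

$$\|z'\|_*\le Cp\sqrt{\frac Th}\sqrt{\frac{s\log\rho}l}\le C\sqrt{\log\rho}\,\Big(\sqrt s+\frac k{\rho\lambda}\Big)\le o(s)+Cc_0s.$$

This proves (12) for long windows.

### C. Short windows

Let $l\le\sqrt T$, so that $\theta_0=T$ and $N\sqrt s/T=k/\rho$. We have $E(S_t-S_{t'})^2\le2s|t-t'|/T$.

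Let $\Theta$ be the largest number of the form $2^jl$ not exceeding $l\rho=T/\sqrt s$. Let $S^\theta$ be the linear interpolation of $S$ between consecutive multiples of $\theta$. Then $z$ is the sum of the window averages of the following sequences:

1) the tent sequence of $\overline{S-S^l}$, to which we assign $\theta=l$;
2) the sequences $S^\theta-S^{2\theta}$, for $\theta=l,2l,\dots,\Theta/2$;
3) the sequence $S^\Theta$, to which we assign $\theta=T$.

For a sequence of type 1) or 2), each $d_t$ is a linear combination of increments of $S$ at lags at most $2\theta$, with coefficients of total modulus at most $C$. It is therefore a sum of $s$ independent centred variables bounded by $C$, with total variance at most $Cs\theta/T\le C\sqrt s$. Using Bernstein's inequality and $\lambda\le s^{1/3}$,

$$E\|d\|_\infty\le C(s^{1/4}\sqrt\lambda+\lambda)\le C\sqrt s,\qquad E\|d\|\le C\sqrt{Ns\theta/T}.$$

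By Lemma 4.2, each such sequence contributes at most $Cp\sqrt s\le C(\sqrt s+k/(\rho\lambda))$ to $E\|z\|_*$. There are at most $3\log\rho\le\lambda$ of them. By (11), their total is at most $o(s)+Cc_0s$.

For type 3), note that $T/\Theta\le2\sqrt s$. Now $d_t$ is a sum of $s$ independent centred variables bounded by $C\sqrt s$, with total variance at most $Cs^{3/2}$. Since $p_T=1$, the contribution is at most

$$C(s^{3/4}\sqrt\lambda+\sqrt s\,\lambda)+C\sqrt{\frac{Ns^{3/2}}{T\lambda}}=o(s)+C\sqrt{\frac{ks}{\rho\lambda}}.$$

Together with (11), this proves (12) for short windows.

*Proof of Theorem 3.2:* Choose $c_0$ small and $n_0$ large, so that (12) gives $E\|z\|_*\le s/100$. Then $\|z\|_*<s/10$ with probability at least $9/10$.

Let $v=\mathbf 1_{[s]}$. Except with probability at most $sNTn^{-0.1}=o(1)$, the first $s$ columns have $\alpha\equiv\theta_0$ on $[N]$, and then $\bar Xv=z$. The remaining columns are independent of $z$. By Lemma 4.1, with probability at least $0.72-o(1)$ there is $x$ with $\bar Xx=\bar Xv$ and $\|x\|_1<\|v\|_1$. ∎

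### D. Comparison with RIP

*Proposition 4.3:* Let $l=1$, $f(V_t)=\xi_t^T$ and $4\le s\le n$. The $s$th restricted isometry constant satisfies

$$\Pr\big(\delta_s(\bar X/\sqrt k)\le1/2\big)\le32k/(sT).$$

*Proof:* Let $A$ consist of the first $s$ columns. Divide its rows into consecutive groups of size $\lceil4k/s\rceil$, the last possibly shorter. Form $A'$ by replacing each row with the first row of its group. Then $\operatorname{rank}A'\le s/2$ and $E\|A-A'\|_F^2\le8k^2/T$. The kernel of $A'$ contains a unit vector $x$ with $\|Ax\|^2\le(2/s)\|A-A'\|_F^2$. Markov's inequality finishes the proof. ∎

For example, take $T=\lfloor\sqrt s\rfloor\gg\log n$ and let $k\le n$ be a large constant times $s\log n$. Then RIP fails with probability tending to one, while Theorem 3.1 gives recovery of every $s$-sparse vector.

## V. CONCLUDING REMARKS

For the reversible inputs considered here, the worst-case number of rows exceeds $s\log n$ by the factor $1+\Phi/\sqrt s$. In the range of Theorem 3.2 this is sharp up to a logarithm of that factor. The quantity $\Phi$ falls as the window grows to $\sqrt T$, is constant from $\sqrt T$ to $T$, and then falls again.

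For $l=1$, the assumption of nonnegative spectrum can be replaced by an absolute spectral gap of at least $1/T$. Keeping every second sample replaces $P$ by $P^2$ and only doubles the required sample size.

The logarithmic gap does not affect Corollary 3.3, but we have not closed it. The lower bound concerns $l_1$-minimization and does not exclude a better decoder. We also leave non-reversible chains open.
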